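\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\uv}{\mathbf{e}}
\DeclareMathOperator{\ind}{in}
\DeclareMathOperator{\outd}{out}
\DeclareMathOperator{\per}{per}

\title{Identification of causal effects from shifted environments in structural equation models with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Shifted environments reveal the causal parameters of a linear structural equation model (SEM) under hidden confounding, provided that these parameters are the same for every unit. We determine what they reveal when the coefficients are random, with arbitrary dependence on each other and on the noise. Each environment adds a known weighted combination of single-variable shifts. The sizes of the shifts are unobserved, have unknown laws, and are independent of each other and of the system. The main result is a necessary and sufficient graphical criterion, for cyclic as well as acyclic graphs, under which an open set of weights identifies the joint law of any given set of coefficients. For one edge $j\to i$, either the whole law of its coefficient is identified or not even the mean is. The second case occurs exactly when there is a zigzag $j\to\cdot\leftarrow\cdots\leftarrow\cdot\to i$ that avoids this edge and whose backward edges all lie on directed cycles. In particular, every direct effect and the effect along every directed path is identified in an acyclic system. We then count environments. For an acyclic system with $p$ covariates and unknown causal order, exactly $2^p$ environments are needed to identify the average direct effects on a target, whereas $p+1$ suffice for fixed coefficients. An explicit root-$n$ consistent estimator attains this number. The average effect along an edge of a directed cycle is not identified by any finite number of environments.
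\end{abstract}

\section{Introduction}

A predictor that is to be used after an intervention has to rely on those relations between variables that survive the intervention. For this reason causal parameters are a natural goal in out-of-sample prediction. Experiments that set the covariates to chosen values are often unavailable. More commonly a system is seen in several environments, in which its variables are pushed up or down but remain subject to their usual causes, including the hidden ones. In addition, the units in a sample, be they cells, patients or markets, rarely respond in the same way, and a unit that responds strongly along one edge of the causal graph may well do so along another.

For linear SEMs with fixed coefficients the use of such environments is well understood. \cite{icp} exploited the invariance of the causal regression. \cite{backshift} recovered cyclic systems from three environments with shifts of unknown strength, and the causal Dantzig of \cite{dantzig} can recover the direct effects on a target from two. Anchor regression \citep{anchor}, causal regularization \citep{kania} and DRIG \citep{drig} minimize the worst risk over shifts of bounded strength. Graphical criteria for the identification of fixed coefficients were given by \cite{htc} and \cite{tramontano}, among others, and \cite{kivva} identified a treatment effect from higher moments in several environments.

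\cite{kw} brought a random matrix of coefficients into this framework, so that hidden confounding may enter multiplicatively. They allowed shifts of the target and studied the worst risk over weighted combinations of shifts, leaving the causal parameters aside. Random coefficients have a longer history in econometrics. With one treatment, an instrument whose first-stage effect is constant identifies the average effect \citep{hv}, and control functions do so when the heterogeneity of each first stage is one-dimensional \citep{mt}. These conditions fail as soon as the covariates affect each other through unrestricted random coefficients. Already with one mediator, the mean of a product of coefficients differs from the product of their means \citep{glynn}. \cite{hhm} proved non-identification results for the triangular model with a random first stage, and \cite{hh} studied which finite designs identify moments of the coefficients in one exogenous regression. The closest work to ours is \cite{masten}. He showed that the joint law of all coefficients of a simultaneous system is not identified, and he identified the marginal laws of the endogenous coefficients in systems of two equations and in linear-in-means models. His instruments have random coefficients that may depend on the rest of the system, which we exclude.

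These results do not say which coefficients can be learned from shifts on a general graph, or how many environments it takes. We answer both questions. In section~\ref{sec:model} we define the model and show that the environments determine the causal graph, together with certain averages of the coefficients weighted by a determinant. In section~\ref{sec:criterion} we state the main result, a graphical criterion that decides when this weight can be removed. In section~\ref{sec:estimation} we give an explicit estimator of the average direct effects in an acyclic system. It uses $2^p$ environments and moments of order $p$, and we prove that neither number can be lowered. One consequence is that for $p\ge3$ the risk functions of linear predictors, on which worst-risk methods are built, do not determine even the sign of a direct effect.

\section{Structural equation model with random coefficients}
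\label{sec:model}

Let $p\ge1$ and $d=p+1$. We collect the covariates $X\in\R^p$ and the target $Y\in\R$ in the vector $Z=(X,Y)\in\R^d$, so that $Y$ has index $d$. Let $\uv_1,\dots,\uv_d$ be the unit vectors. The environment with weight vector $w\in\R^d$ is the solution of
\begin{equation}\label{sem}
Z^w=B(\omega)Z^w+\epsilon+A_w,\qquad A_w=\sum_{j=1}^d w_j\delta_j\uv_j .
\end{equation}
Here $B$ is a random $d\times d$ matrix, $\epsilon$ is the noise, and $\delta_j$ is the random size of the shift of variable $j$. The observational environment is $w=0$. We only know $w$ and the law of $Z^w$. In particular, no unit is followed across environments.

Let $\mathcal B$ be the open set of real matrices $b$ such that $\det(I-tb)\ne0$ for all $t\in[0,1]$. These are the matrices without a real eigenvalue in $[1,\infty)$, and they satisfy $\det(I-b)>0$. The set $\mathcal B$ contains every matrix of spectral radius below one, and hence the matrix of every acyclic system. A \emph{model} is a joint law of $(B,\epsilon,\delta_1,\dots,\delta_d)$ with the following properties.
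\begin{itemize}
\item[(A1)] $B$ has zero diagonal and takes values in a compact subset of $\mathcal B$.
\item[(A2)] $\delta_1,\dots,\delta_d$ and the pair $(B,\epsilon)$ are mutually independent, and each $\delta_j$ takes values in a compact subset of $(0,\infty)$.
\item[(A3)] $\E\Vert\epsilon\Vert^{2p}<\infty$.
\end{itemize}
The compact sets and all the laws are unknown. The entries of $B$ and $\epsilon$ may depend on each other in any way. Condition (A3) plays no role in the proof of the main result.

This is the model of \cite{kw}, specialized to shifts that act on one variable each and are independent of the system, and with the weighted combinations $A_w$ as observed environments. Some restriction on the shifts is unavoidable. If they were arbitrary unknown vectors, then multiplying $I-B$, the noise and the shifts from the left by one invertible matrix would leave all observations unchanged.

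\subsection{Causal interpretation of the random transfer matrix}

The coefficient $B_{ij}$ is the direct effect of variable $j$ on variable $i$ for a randomly drawn unit. The \emph{graph} $G$ of a model is the set of edges $j\to i$ for which $B_{ij}$ is not a.s.\ zero. For $e=(j\to i)$ we write $B_e=B_{ij}$, and we regard $B$ as a random element of $\R^G$. Graphs have no self-loops, but may contain both $j\to i$ and $i\to j$. An edge is \emph{cyclic} if it lies on a directed cycle, and $G^\circ$ is the set of cyclic edges.

For prediction, the parameter of interest is the row vector of \emph{average direct effects} on the target,
$$\bar\beta=\big(\E[B_{d1}],\dots,\E[B_{dp}]\big).$$
To see why, suppose that an intervention sets $X$ equal to a centred, square integrable vector independent of $(B,\epsilon)$. Then $Y=\sum_jB_{dj}X_j+\epsilon_d$ satisfies $\E[(Y-\bar\beta X)X^\top]=0$, and therefore
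$$\E\big[(Y-\beta X)^2\big]=\E\big[(Y-\bar\beta X)^2\big]+(\beta-\bar\beta)\E[XX^\top](\beta-\bar\beta)^\top .$$
Thus $\bar\beta$ minimizes the risk under all such interventions at once.

Write $M=(I-B)^{-1}$, so that $Z^w=M(\epsilon+A_w)$. Comparing means across environments gives information about $\E[M]$. The difficulty is that $\E[B]=I-\E[M^{-1}]$ depends on the joint law of the columns of $M$, while each unit shows only one linear combination of these columns.

\subsection{What the environments determine}

A \emph{design} is a non-empty set $\W\subseteq\R^d$ of weights. Two models are \emph{$\W$-equivalent} if they give $Z^w$ the same law for every $w\in\W$. A quantity is \emph{identified} by $\W$ in a class of models if it agrees for any two $\W$-equivalent models of that class.

The first result interchanges the roles of the shift and the solution. Its proof combines analytic continuation in the regressors, as in \cite{bm}, with integration over the instruments. The latter idea is familiar from special regressors \citep{lewbel} and from simultaneous equations with a deterministic Jacobian \citep{matzkin,bh}.

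\begin{prop}\label{prop:tilt}
Suppose that $\W$ has non-empty interior. In the class of all models, $\W$ identifies
\begin{itemize}
\item[1)] the law of each $\delta_j$;
\item[2)] $\E[\det(I-B)\,\phi(Bz)]$, for every $z\in\R^d$ and every polynomial $\phi$ on $\R^d$;
\item[3)] the graph $G$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\Lambda=\mathrm{diag}(\delta_1,\dots,\delta_d)^{-1}(I-B)$, so that $Z^w=M\epsilon+\Lambda^{-1}w$. Both $\Lambda$ and $\Lambda^{-1}$ are bounded. Hence $w\mapsto\E[\exp(\mathrm i\xi^\top Z^w)]$ extends to an entire function for each $\xi\in\R^d$, and the law of $Z^w$ is identified for every $w\in\R^d$. Since $Z^{tw}/t\to\Lambda^{-1}w$ as $t\to\infty$, so is the law of $\Lambda^{-1}w$. For continuous $\phi,\chi$ with compact support, the substitution $w=\Lambda z$ gives
$$\int\phi(w)\,\E[\chi(\Lambda^{-1}w)]\,dw=\int\chi(z)\,\E[\det(\Lambda)\,\phi(\Lambda z)]\,dz .$$
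The left side is identified, and the last expectation is continuous in $z$. It follows that the finite measure $\E[\det(\Lambda)1\{\Lambda z\in\cdot\}]$ is identified for every $z$.

The $j$th coordinate of $\Lambda\uv_j$ is $1/\delta_j$. Thus $\E[\det(\Lambda)\delta_jh(\delta_j)]$ is identified for every bounded measurable $h$. By (A2) it equals $c\,\E[h(\delta_j)]$, where $c>0$ is found by taking $h=1$. This proves 1). For a multi-index $\alpha\in\N_0^d$, (A2) also gives
$$\E\big[\det(\Lambda)(\Lambda z)^\alpha\big]=\prod_{j=1}^d\E\big[\delta_j^{-1-\alpha_j}\big]\cdot\E\big[\det(I-B)(z-Bz)^\alpha\big].$$
The product over $j$ is positive and identified, which proves 2). Finally, $j\to i$ is an edge if and only if $\E[\det(I-B)B_{ij}^2]>0$, so 3) follows from 2).
\end{proof}

No faithfulness assumption is needed for 3), and it shows that nothing is lost by fixing the graph in the next section. By 2), the weighted average $\E[\det(I-B)B]/\E[\det(I-B)]$ is always identified. It remains to decide when unweighted averages are.

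\section{The graphical criterion}
\label{sec:criterion}

An \emph{exchange} in $G$ is a pair $(P,Q)$ of subsets of $G$ of the form
$$P=\{u_1\to v_1,\ u_2\to v_2,\dots,u_k\to v_k\},\qquad Q=\{u_1\to v_2,\ u_2\to v_3,\dots,u_k\to v_1\},$$
where $k\ge2$, the tails $u_1,\dots,u_k$ are distinct, and the heads $v_1,\dots,v_k$ are distinct. A variable may occur both as a tail and as a head. The sets $P$ and $Q$ are disjoint, and $(Q,P)$ is again an exchange. We say that $(P,Q)$ \emph{obstructs} a set of edges $F\subseteq G$ if
\begin{equation}\label{obstruct}
P\cap F\neq\emptyset\qquad\text{and}\qquad P\subseteq F\cup G^\circ .
\end{equation}
A single edge $j\to i$ is therefore obstructed if and only if there is a zigzag
$$j\to v_2\leftarrow u_2\to v_3\leftarrow\cdots\leftarrow u_k\to i$$
that does not use this edge and whose backward edges are all cyclic. Indeed, a shortest such zigzag has distinct tails and distinct heads.

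We call a model with graph $G$ \emph{non-degenerate} if the law of $(B,\epsilon)$ is bounded below by $\mathrm{Leb}|_O\otimes\rho$, for some non-empty open set $O\subset\R^G$ and some non-zero measure $\rho$. This holds, for instance, if $(B,\epsilon)$ has a continuous density, or if $B$ has one and $\epsilon$ is independent of $B$.

\begin{thm}\label{thm:main}
Let $\W$ have non-empty interior, let $G$ be a directed graph and let $F\subseteq G$ be non-empty. In the class of models with graph $G$ the following are equivalent.
\begin{itemize}
\item[(i)] $\W$ identifies the joint law of $(B_e)_{e\in F}$.
\item[(ii)] $\W$ identifies $\E\big[\prod_{e\in F}B_e\big]$.
\item[(iii)] No exchange obstructs $F$.
\end{itemize}
Moreover, if (iii) fails, then for every non-degenerate model with graph $G$ there is a second model with a different value of $\E[\prod_{e\in F}B_e]$. It has the same graph and the same laws of $\epsilon$ and the $\delta_j$, and it gives the same law to $(I-B)^{-1}(\epsilon+A)$ for every shift $A$ independent of $(B,\epsilon)$.
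\end{thm}

The complete proof is in Appendix~\ref{app:main}. We describe its idea here.

\begin{proof}[Outline of the proof]
Regard $n\in\N_0^G$ as a multigraph with $n_e$ copies of the edge $e$. Proposition~\ref{prop:tilt} identifies the sum of $\E[\det(I-B)B^n]/n!$ over all multigraphs $n$ with given in-degrees and out-degrees. So for a polynomial $f$ we write $f(b)=\det(I-b)g(b)$ and expand $g$ at the origin. If $\partial^ng(0)$ depends only on the degrees of $n$, then $\E[f(B)]$ is a limit of identified quantities. If not, then two multigraphs with the same degrees give an operator $\partial^n-\partial^{n'}$ that does not annihilate $g$. From it we construct a perturbation of the law of $B$ that changes $\E[f(B)]$ and is invisible in every environment.

For a monomial $f$, the derivatives of $g$ are given by MacMahon's master theorem. When $f(b)=b_e$ and $e=(j\to i)$, the condition becomes the following. Among the multigraphs that consist of a path from $j$ to $i$ and any number of directed cycles, the degrees must determine how often $e$ is used. Multigraphs with the same degrees differ by exchanges, and this leads to \eqref{obstruct}.
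\end{proof}

The next proposition illustrates the criterion. Its second part shows that adding a feedback loop can destroy the identification of an edge that does not touch the loop, while the edges of the loop itself are identified.

\begin{prop}\label{prop:cases}
Let $\W$ have non-empty interior.
\begin{itemize}
\item[1)] If $G$ is acyclic, then the joint law of the coefficients of all edges into any one variable is identified. So is the joint law of the coefficients along any one directed path.
\item[2)] Let $G=\{1\to2,\ 2\to3,\ 3\to2,\ 3\to4,\ 1\to4\}$. Then $\E[B_{41}]$ is not identified, whereas the law of each of the other four coefficients is.
\item[3)] If $G$ is the complete directed graph on $d\ge3$ variables, then $\E[B_e]$ is not identified for any edge $e$.
\end{itemize}
\end{prop}

\begin{proof}
In 1) we have $G^\circ=\emptyset$, so an obstructing exchange has $P\subseteq F$. As $P$ has at least two heads, it cannot consist of edges into one variable. Suppose that $P$ is contained in a directed path, and let $u_s$ be its last tail along the path. The edge of $Q$ that leaves $u_s$ ends at the head of an earlier edge of the path. It therefore closes a directed cycle, which is impossible.

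In 2) the only exchanges consist of $\{1\to4,\ 3\to2\}$ and $\{1\to2,\ 3\to4\}$, in either order. Of these four edges only $3\to2$ is cyclic, so $1\to4$ is the only obstructed edge.

In 3) every edge is cyclic, and with any third variable $l$ the zigzag $j\to l\leftarrow i\to j\leftarrow l\to i$ obstructs $j\to i$.
\end{proof}

For an exchange with $k=2$ in an acyclic graph and $F=P$, the failure of identification is the one that \cite{masten} found for seemingly unrelated regressions with common regressors. Algorithm~\ref{alg} decides the criterion in general, in time $O(|F|(d+|G|))$.

\begin{algorithm}\label{alg}
Deciding whether the joint law of $(B_e)_{e\in F}$ is identified.
\begin{itemize}
\item Compute $G^\circ$, the set of edges inside the strongly connected components of $G$.
\item Take two vertices $v^+,v^-$ for each variable $v$. Draw an arc from $u^+$ to $v^-$ for each edge $u\to v$ in $G$, and an arc from $v^-$ to $u^+$ for each edge $u\to v$ in $F\cup G^\circ$.
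\item For each edge $j\to i$ in $F$, search for a directed path from $j^+$ to $i^-$ that avoids the arc from $j^+$ to $i^-$. The law is identified if and only if all these searches fail.
\end{itemize}
\end{algorithm}

The algorithm is correct because a simple path of this kind, closed up by the arc from $i^-$ to $j^+$, is the same thing as an exchange with $(j\to i)\in P\subseteq F\cup G^\circ$.

\section{Estimation of the average direct effects}
\label{sec:estimation}

Theorem~\ref{thm:main} uses a continuum of environments. We now turn to finite designs and to the estimation of $\bar\beta$. We call a model \emph{acyclic} if its graph is. Neither the graph nor the causal order is assumed known, and the covariates may include descendants of the target.

\subsection{An explicit, consistent estimator}

Write $[p]=\{1,\dots,p\}$. For $T\subseteq[p]$ let $(X^{(T)},Y^{(T)})$ be the environment with weight $w=\sum_{j\in T}\uv_j$, in which exactly the covariates in $T$ are shifted. These $2^p$ environments form the \emph{factorial design}. It never shifts the target. Set
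$$\mu_j=\E\big[X_j^{(\{j\})}\big]-\E\big[X_j^{(\emptyset)}\big].$$
Suppose that we have an i.i.d.\ sample of size $n_T$ from environment $T$, and let $n=\sum_Tn_T$.

\begin{thm}\label{thm:formula}
In every acyclic model and for every $j\in[p]$, we have $\mu_j=\E[\delta_j]>0$ and
\begin{equation}\label{formula}
\bar\beta_j=\sum_{S\subseteq[p]:\ j\in S}\ \frac{2^{\,p-|S|}}{\prod_{l\in S}\mu_l}\ \sum_{T\subseteq S}(-1)^{|T|-1}\,\E\Big[Y^{(T)}\prod_{l\in S\setminus\{j\}}X^{(T)}_l\Big].
\end{equation}
Let $\hat\beta$ be obtained by replacing all expectations, including those in $\mu_l$, by sample means. Then $\hat\beta\to\bar\beta$ a.s.\ as $\min_Tn_T\to\infty$. If the samples are independent and each $n_T/n$ has a positive limit, then $\sqrt n(\hat\beta-\bar\beta)$ converges in law to a centred normal vector.
\end{thm}

\begin{proof}
In a causal order the matrix $L=M-I$ is strictly triangular. In particular $M_{jj}=1$, which gives $\mu_j=\E[\delta_j]$. We also have the finite expansion
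\begin{equation}\label{neumann}
B=I-(I+L)^{-1}=\sum_{r\ge1}(-1)^{r-1}L^r .
\end{equation}
For $K\subseteq[p]\setminus\{j\}$ let $c_K$ be the sum of $L_{dk_s}\cdots L_{k_2k_1}L_{k_1j}$ over all orderings $k_1,\dots,k_s$ of $K$, with $c_\emptyset=L_{dj}$. The indices in a non-zero term of $(L^r)_{dj}$ are distinct, so \eqref{neumann} gives $B_{dj}=\sum_K(-1)^{|K|}c_K$.

Fix $S\subseteq[p]$ with $j\in S$ and let $R=(S\setminus\{j\})\cup\{d\}$. Consider the permanent
$$\per_S=\sum_{\pi}\prod_{l\in S}M_{\pi(l),l},$$
where $\pi$ runs over the bijections from $S$ to $R$. Such a bijection consists of a path $j,\pi(j),\pi^2(j),\dots,d$ and a permutation of the remaining elements of $S$. By triangularity its term vanishes unless this permutation is the identity, and fixed points contribute $M_{ll}=1$. Hence $\per_S=\sum_{K\subseteq S\setminus\{j\}}c_K$. The binomial theorem now gives
\begin{equation}\label{perm}
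\sum_{S\ni j}(-1)^{|S|-1}2^{\,p-|S|}\per_S=\sum_K(-1)^{|K|}(2-1)^{p-1-|K|}c_K=B_{dj}.
\end{equation}

Next, for $w$ supported on $S$, the product $\prod_{i\in R}Z_i^w$ is a polynomial of degree at most $|S|$ in $(w_l)_{l\in S}$. The alternating sum over $w\in\{0,1\}^S$ removes every monomial that omits one of these variables. Only $\prod_{l\in S}w_l$ remains, and its coefficient is $\per_S\prod_{l\in S}\delta_l$. This is the argument behind the permanent formula of \cite{ryser}, and it gives
$$\sum_{T\subseteq S}(-1)^{|S|-|T|}\,Y^{(T)}\prod_{l\in S\setminus\{j\}}X_l^{(T)}=\per_S\prod_{l\in S}\delta_l .$$
By (A2) the right side has mean $\E[\per_S]\prod_{l\in S}\mu_l$. Taking expectations in \eqref{perm} proves \eqref{formula}.

The right side of \eqref{formula} is a smooth function of finitely many moments of order at most $p$. By (A3) the corresponding monomials have finite variance. The last two claims follow from the law of large numbers and the delta method.
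\end{proof}

For $p=1$, formula \eqref{formula} is the usual instrumental variable ratio. For $p=2$, with $m_T=\E[Y^{(T)}X_2^{(T)}]$, it reads
$$\bar\beta_1=2\,\frac{\E[Y^{(\{1\})}]-\E[Y^{(\emptyset)}]}{\mu_1}-\frac{m_{\{1,2\}}-m_{\{1\}}-m_{\{2\}}+m_\emptyset}{\mu_1\mu_2}.$$
The same expression is valid whether $X_2$ is a mediator, a confounder or a child of $Y$. There is no exceptional set of parameters. The proof of \eqref{formula} also does not need bounded coefficients or positive shift sizes. Besides acyclicity and independence, it only needs finite moments of order $p$ and $\E[\delta_j]\ne0$.

\subsection{Optimality}

If $B$ is fixed and acyclic, then the means in the $p+1$ environments $0,\uv_1,\dots,\uv_p$ determine the first $p$ columns of $M$, and hence $\bar\beta$ by \eqref{neumann}. With random coefficients no choice of weights improves on the factorial design, even if the target may be shifted and the shifts are known exactly.

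\begin{thm}\label{thm:count}
The number of environments needed for identification is as follows.
\begin{itemize}
\item[1)] The smallest design that identifies $\bar\beta$ in the class of acyclic models has exactly $2^p$ elements. If $|\W|<2^p$, then there is a $j\in[p]$ such that any two real numbers are the values of $\bar\beta_j$ in two $\W$-equivalent acyclic models. These models can be taken to have a common causal order and $\delta_1=\dots=\delta_d=1$.
\item[2)] If $|\W|<3^{\lfloor p/3\rfloor}$, then the same failure occurs among models with the prescribed causal order $1<2<\dots<d$.
\item[3)] If $e$ is a cyclic edge of $G$, then no finite design identifies $\E[B_e]$ in the class of models with graph $G$. Consequently, some finite design identifies $\E[B]$ in this class if and only if $G$ is acyclic.
\end{itemize}
\end{thm}

\begin{proof}[Outline of the proof (full proof in Appendix~\ref{app:count})]
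Fewer than $2^p$ weights lie in the zero set of a non-zero multilinear polynomial in $w_1,\dots,w_p$. We choose a causal order in which the variables of one of its monomials of highest degree come last among the covariates. The polynomial can then be turned into a differential operator in the entries of $M$ and $M\epsilon$. This operator annihilates every function of an observed environment, but not one of the direct effects on $Y$. Integration by parts produces the two models. Parts 2) and 3) use the same device with other operators.
\end{proof}

The estimator $\hat\beta$ uses moments of order $p$, and its variance may be large when $p$ is. The last result shows that every method faces these costs. It holds for arbitrary random shifts independent of the system. Let $\Phi$ be the standard normal distribution function.

\begin{prop}\label{prop:parity}
There are two acyclic models with all $|B_{ij}|\le1$, such that $B_{d1}=1$ a.s.\ in the first and $B_{d1}=-1$ a.s.\ in the second, with the following property. For every shift $A$ independent of $(B,\epsilon)$, the two laws of $(I-B)^{-1}(\epsilon+A)$
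\begin{itemize}
\item[1)] have the same moments of each order $r<p$ for which $\E\Vert A\Vert^r<\infty$;
\item[2)] are at total variation distance at most $\E\big[\prod_{k=1}^p(2\Phi(|A_k|)-1)\big]$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\sigma$ be uniform on the vectors in $\{-1,1\}^p$ for which $(-1)^{p-1}\prod_k\sigma_k$ equals $1$ in the first model and $-1$ in the second. Let $L_{k+1,k}=\sigma_k$, let all other entries of $L$ vanish, and define $B$ by \eqref{neumann}. Then $B_{ij}=(-1)^{i-j-1}\sigma_j\cdots\sigma_{i-1}$ for $i>j$, so $B_{d1}$ has the stated value. Let $\epsilon=(I-B)U$, where $U$ is standard normal and independent of $\sigma$. Given $A=a$, the solution is
$$Z_1=a_1+U_1,\qquad Z_{k+1}=a_{k+1}+U_{k+1}+\sigma_ka_k,\quad k\in[p].$$
A monomial of degree below $p$ involves at most $p-1$ of the signs, and these are independent and uniform in both models. This proves 1).

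The two probability mass functions of $\sigma$ are $2^{-p}(1\pm\prod_k\sigma_k)$. Hence the difference of the two laws of $Z-a$ is, up to sign,
$$2\,N(0,1)\otimes\bigotimes_{k=1}^p\tfrac12\big(N(a_k,1)-N(-a_k,1)\big).$$
The factor with index $k$ has total variation norm $2\Phi(|a_k|)-1$. The distance between the laws is half the norm of their difference, and averaging over $A$ gives 2).
\end{proof}

For $p\ge3$ the two models have the same risk function $\beta\mapsto\E[(Y-\beta X)^2]$ under every independent square integrable shift. The causal Dantzig, anchor regression, causal regularization, DRIG and the estimator of \cite{kw} use only the first two moments in each environment, so they cannot tell these models apart. Furthermore, suppose that all coordinates of the shifts are bounded in absolute value by $C>0$. By 2), deciding the sign of $\bar\beta_1$ with error probability at most $1/4$ then takes at least $\frac12(2\Phi(C)-1)^{-p}$ independent observations, however they are spread over environments.

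\section{Conclusions}

We have characterized the sets of coefficients whose joint law can be learned from additive shifts in a linear SEM with arbitrarily dependent random coefficients. The graph is always identified. An individual effect is either identified in law or not even in mean, and a search for zigzags decides which. In acyclic systems all direct effects are identified, but random coefficients raise the number of environments needed for the average direct effects on a target from at most $p+1$ to exactly $2^p$. An explicit estimator attains this number without knowledge of the causal order or of the laws of the shift sizes.

The positive results rest on the independence of the shift sizes from the system, and Theorem~\ref{thm:main} requires that every variable can be shifted. We have not found the criterion when only some variables can be shifted, nor rates of estimation in cyclic systems. For a known causal order, the exact number of environments lies between $3^{\lfloor p/3\rfloor}$ and $2^p$ and remains open.

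\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We need three combinatorial lemmas and one on approximation. Fix $G$, and identify $b\in\R^G$ with the matrix that vanishes outside $G$. For $n\in\N_0^G$ we use the multi-index notation $b^n$, $n!$, $|n|$ and $\partial^n$. With $n_{ij}$ the entry for the edge $j\to i$, the degree vectors of $n$ are
$$\ind(n)_i=\sum_jn_{ij},\qquad\outd(n)_j=\sum_in_{ij}.$$
Write $n\sim n'$ if $\ind(n)=\ind(n')$ and $\outd(n)=\outd(n')$. The classes of this relation are finite, and $|n|$ is constant on each of them. A \emph{circulation} is a $c\in\N_0^G$ with $\ind(c)=\outd(c)$. Every circulation is a sum of indicators of directed cycles, and so vanishes outside $G^\circ$. For $m\in\N_0^G$ let
$$g_m(b)=\frac{b^m}{\det(I-b)},\qquad\kappa_m(n)=\partial^ng_m(0).$$

\begin{lemma}\label{lem:mac}
If $n-m$ is a circulation, then
$$\kappa_m(n)=\frac{n!}{(n-m)!}\,\ind(n-m)!\,.$$
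Otherwise $\kappa_m(n)=0$.
\end{lemma}

\begin{proof}
The master theorem of \cite{macmahon} states that, as a power series in $b$,
$$\frac1{\det(I-b)}=\sum_{\alpha\in\N_0^d}[z^\alpha]\,(bz)^\alpha,$$
where $[z^\alpha]$ extracts the coefficient of $z^\alpha$. By the multinomial theorem,
\begin{equation}\label{multinomial}
(bz)^\alpha=\alpha!\sum_{n:\ \ind(n)=\alpha}\frac{b^n}{n!}\,z^{\outd(n)} .
\end{equation}
Thus $1/\det(I-b)=\sum_c\ind(c)!\,b^c/c!$, where $c$ runs over the circulations. Multiply by $b^m$ and read off the coefficient of $b^n$.
\end{proof}

The next lemma is the standard fact that two tables with the same margins differ by alternating cycles; see \cite{ds} for such moves.

\begin{lemma}\label{lem:decomp}
If $n\sim n'$, then $n-n'$ is a sum of vectors $1_P-1_Q$, where each $(P,Q)$ is an exchange such that $n_e>0$ for all $e\in P$.
\end{lemma}

\begin{proof}
Take vertices $v^+,v^-$ for each variable $v$. For $e=(u\to v)$, draw $n_e-n'_e$ arcs from $v^-$ to $u^+$ if $n_e>n'_e$, and $n'_e-n_e$ arcs from $u^+$ to $v^-$ if $n'_e>n_e$. Since $n\sim n'$, each vertex has as many incoming as outgoing arcs. The arcs can therefore be partitioned into simple directed cycles. None has length two, because the arcs belonging to one edge all point the same way. So each cycle has the form $v_1^-,u_1^+,v_2^-,u_2^+,\dots,v_k^-,u_k^+$ with $k\ge2$. It defines an exchange with $n>n'$ on $P$ and $n<n'$ on $Q$, and the vectors $1_P-1_Q$ add up to $n-n'$.
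\end{proof}

\begin{lemma}\label{lem:classes}
Let $F\subseteq G$.
\begin{itemize}
\item[1)] If no exchange obstructs $F$, then $\kappa_m(n)=\kappa_m(n')$ whenever $n\sim n'$ and $m$ vanishes outside $F$.
\item[2)] If some exchange obstructs $F$, then there are $n\sim n'$ with $\kappa_{1_F}(n)\ne\kappa_{1_F}(n')$.
\end{itemize}
\end{lemma}

\begin{proof}
For 1), both sides vanish unless one of $n-m$ and $n'-m$ is a circulation. By symmetry we may assume that $c=n-m$ is one. Then $n$ vanishes outside $F\cup G^\circ$. Let $(P,Q)$ be one of the exchanges given by Lemma~\ref{lem:decomp}. We have $P\subseteq F\cup G^\circ$, and $(P,Q)$ does not obstruct $F$, so $P\cap F=\emptyset$. Hence $c=n\ge1$ on $P$, and $c-1_P+1_Q$ is a circulation. It is positive on $Q$, which shows that $Q\subseteq G^\circ$. The exchange $(Q,P)$ does not obstruct $F$ either, so $Q\cap F=\emptyset$.

It follows that $n=n'$ on $F$. Therefore $n'-m$ is non-negative and has the same degrees as $c$, so it is a circulation. Since $n!/(n-m)!$ depends only on the entries of $n$ in $F$, Lemma~\ref{lem:mac} gives the claim.

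For 2), let $(P,Q)$ obstruct $F$, and let $c$ be the sum of the indicators of all directed cycles of $G$. For a positive integer $t$ put
$$n=1_F+tc,\qquad n'=n-1_P+1_Q .$$
Since $P\subseteq F\cup G^\circ$ we have $n'\ge0$, and clearly $n'\sim n$. By Lemma~\ref{lem:mac},
$$\kappa_{1_F}(n)=\ind(tc)!\prod_{e\in F}n_e,\qquad\kappa_{1_F}(n')=\ind(tc)!\prod_{e\in F}n'_e .$$
The second formula also holds when $n'-1_F$ has a negative entry, since both sides then vanish. The two products over $F$ are polynomials in $t$. At $t=0$ the first equals $1$, and the second equals $0$ because $P\cap F\ne\emptyset$. They therefore differ at some positive integer $t$.
\end{proof}

The Taylor series of $g_m$ need not converge on all of $\mathcal B$. We use the classical summation of a power series in its Mittag-Leffler star. Let $g_m^{(k)}(b)=\sum_{|n|=k}\kappa_m(n)b^n/n!$.

\begin{lemma}\label{lem:runge}
On every compact set $K\subset\mathcal B\cap\R^G$, the function $g_m$ is a uniform limit of finite linear combinations of the polynomials $g_m^{(k)}$, $k\ge0$.
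\end{lemma}

\begin{proof}
By compactness there is an $\eta>0$ such that $\det(I-tb)\neq0$ for all $b\in K$ and all complex $t$ within distance $2\eta$ of $[0,1]$. Let $\Gamma$ be the positively oriented curve at distance $\eta$ from $[0,1]$. For $b\in K$, Cauchy's formula gives
$$g_m(b)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{g_m(tb)}{1-t^{-1}}\,\frac{dt}t,\qquad g_m^{(k)}(b)=\frac1{2\pi\mathrm i}\oint_\Gamma g_m(tb)\,t^{-k}\,\frac{dt}t .$$
The set $\{t^{-1}:t\in\Gamma\}$ is a compact subset of the simply connected domain $\mathbb C\setminus[1,\infty)$. By Runge's theorem, $u\mapsto1/(1-u)$ is a locally uniform limit of polynomials on this domain. Since $g_m(tb)/t$ is bounded on $\Gamma\times K$, inserting these polynomials in the first integral proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It is clear that (i) implies (ii).

\subsection*{Part 1: (iii) implies (i).}
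Consider two $\W$-equivalent models with graph $G$. By Proposition~\ref{prop:tilt} they agree on $\E[\det(I-B)(Bz)^\alpha]$ for all $z$ and $\alpha$. For a class $C$ of the relation $\sim$, let $h_C(b)=\sum_{n\in C}b^n/n!$. Comparing coefficients in $z$ by means of \eqref{multinomial}, we find that the models agree on $\E[\det(I-B)h_C(B)]$ for every $C$.

Let $m$ vanish outside $F$. By Lemma~\ref{lem:classes}, each $g_m^{(k)}$ is a finite linear combination of the $h_C$. Apply Lemma~\ref{lem:runge} to a compact set that carries both laws of $B$. It follows that the models agree on
$$\E[\det(I-B)g_m(B)]=\E[B^m].$$
So all moments of the bounded vector $(B_e)_{e\in F}$ agree, and hence so does its law.

\subsection*{Part 2: If (iii) fails, then (ii) fails.}
Non-degenerate models with graph $G$ exist: take $B$ uniform on a small ball around $0$ in $\R^G$, and $\epsilon=0$. It is therefore enough to prove the last statement of the theorem. Fix a non-degenerate model, with $O$ and $\rho$ as in the definition. Note that $O\subset\mathcal B$ by (A1).

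\medskip\noindent
\textit{Step 1: Construct a signed measure.}
Let $g=g_{1_F}$, take $n\sim n'$ from part 2) of Lemma~\ref{lem:classes}, and set $\D=\partial^n-\partial^{n'}$. The rational function $\D g$ is non-zero at the origin, so it does not vanish identically on $O$. Choose $\varphi\in C_c^\infty(O)$ with $\int\varphi\,\D g\,db\ne0$, and define
$$\nu(db)=\frac{\D\varphi(b)}{\det(I-b)}\,db .$$
Since $|n|=|n'|$, integration by parts gives
\begin{equation}\label{change}
\int\prod_{e\in F}b_e\,\nu(db)=\int g\,\D\varphi\,db=(-1)^{|n|}\int\varphi\,\D g\,db\ne0 .
\end{equation}

\noindent
\textit{Step 2: No environment detects $\nu$.}
Let $\phi,\chi\in C_c^\infty(\R^d)$. By the chain rule,
$$\partial_b^n\big[\phi(z-bz)\big]=(-1)^{|n|}z^{\outd(n)}\big(\partial^{\ind(n)}\phi\big)(z-bz).$$
The right side depends only on the class of $n$, so $\D$ annihilates $b\mapsto\phi(z-bz)$ for every $z$. Substituting $a=z-bz$ and then integrating by parts in $b$, we obtain
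$$\int\phi(a)\int\chi\big((I-b)^{-1}a\big)\,\nu(db)\,da=\int\chi(z)\int\phi(z-bz)\,\D\varphi(b)\,db\,dz=0 .$$
The inner integral on the left is continuous in $a$, and hence vanishes for every $a$. Thus, for every $a\in\R^d$, the image of $\nu$ under $b\mapsto(I-b)^{-1}a$ is the zero measure. In particular $\nu(\R^G)=0$.

\medskip\noindent
\textit{Step 3: Perturb the model.}
Choose $\eta>0$ with $\eta|\nu|\le\frac12\mathrm{Leb}|_O$. Add $\eta\,\nu\otimes\rho$ to the law of $(B,\epsilon)$, and keep the laws of the $\delta_j$. The result is a probability law whose density with respect to the original one lies between $1/2$ and $3/2$. It is therefore a model with graph $G$. The law of $\epsilon$ is unchanged because $\nu(\R^G)=0$. For an independent shift $A$, Step 2 with $a=\epsilon+A$ and Fubini's theorem show that the law of $(I-B)^{-1}(\epsilon+A)$ is unchanged. By \eqref{change}, the value of $\E[\prod_{e\in F}B_e]$ has changed.
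\end{proof}

\section{Proof of Theorem \ref{thm:count}}
\label{app:count}

All models constructed below have $\delta_1=\dots=\delta_d=1$ and bounded noise. The first lemma is the device that shows, in tomography, that finitely many projections do not determine a density \citep{ssw}.

\begin{lemma}\label{lem:ghost}
Let $O$ be an open subset of a Euclidean space, and let $\D$ be a real linear combination of partial derivatives of one order $r\ge1$. Suppose that $f\in C^\infty(O)$ and $\D f\not\equiv0$. Then there are two probability laws with compact support in $O$ that give different expectations to $f$, and the same expectation to every $h\in C^\infty(O)$ with $\D h\equiv0$.
\end{lemma}

\begin{proof}
Choose $\varphi\in C_c^\infty(O)$ with $\int\varphi\,\D f\ne0$. For smooth $h$ we have $\int h\,\D\varphi=(-1)^r\int\varphi\,\D h$. Taking $h=1$ and $h=f$ shows that the positive and negative parts of $\D\varphi$ have the same non-zero integral. After normalization they are the required densities.
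\end{proof}

Let $S=\{s_1<\dots<s_r\}$ be a non-empty subset of $[p]$, and put $s_{r+1}=d$. For $T\subseteq[p]$ with $|T|\le r$, let $t_1,\dots,t_r$ consist of $r-|T|$ zeros followed by the elements of $T$ in increasing order. We say that $T$ \emph{fits} $S$ if $t_k<s_{k+1}$ for $k=1,\dots,r$. In particular $S$ fits itself.

\begin{lemma}\label{lem:fit}
Let $q(w)=\sum_Tq_T\prod_{l\in T}w_l$, where $T$ runs over sets that fit $S$, and suppose that $q_S\ne0$. If $q$ vanishes on $\W$, then any two real numbers are the values of $\bar\beta_{s_1}$ in two $\W$-equivalent models with causal order $1<\dots<d$.
\end{lemma}

\begin{proof}
For strictly lower triangular $B$, put $\theta_{ij}=M_{ij}$ for $1\le j<i\le d$ and $\theta_{i0}=(M\epsilon)_i$. The map $(B,\epsilon)\mapsto\theta$ is a polynomial bijection onto a Euclidean space, with polynomial inverse. Every compactly supported law of $\theta$ thus defines a model. With the convention $w_0=1$,
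$$Z_i^w=w_i+\sum_{0\le j<i}\theta_{ij}w_j .$$
Since each $T$ fits $S$, we can define
$$\D=\sum_Tq_T\prod_{k=1}^r\frac{\partial}{\partial\theta_{s_{k+1},t_k}} .$$
For smooth $\phi$ on $\R^d$ the chain rule gives
$$\D\big[\phi(Z^w)\big]=q(w)\,\big(\partial_{s_2}\cdots\partial_{s_{r+1}}\phi\big)(Z^w),$$
which vanishes for $w\in\W$. On the other hand, by \eqref{neumann},
$$B_{d,s_1}=f(\theta)=\sum_{l\ge1}(-1)^{l-1}\sum_{s_1=k_1<\dots<k_l<d}\theta_{dk_l}\theta_{k_lk_{l-1}}\cdots\theta_{k_2k_1}.$$
At $\theta=0$, the derivative belonging to $T$ extracts the coefficient of $\prod_k\theta_{s_{k+1},t_k}$ in $f$. A monomial of $f$ is determined by its set of row indices, and the one with rows $s_2,\dots,s_{r+1}$ is $\prod_k\theta_{s_{k+1},s_k}$. So only $T=S$ contributes, and $\D f(0)=(-1)^{r-1}q_S\neq0$. Lemma~\ref{lem:ghost} now gives two $\W$-equivalent models with different values of $\bar\beta_{s_1}$.

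Finally, in both models multiply every $\theta_{dj}$, $0\le j\le p$, by a constant $\lambda$, and then add a constant $\lambda'$ to $\theta_{d,s_1}$. This leaves $X^w$ unchanged and replaces $Y^w$ by $\lambda(Y^w-w_d)+w_d+\lambda'w_{s_1}$, so the models remain equivalent. It replaces $f$ by $\lambda f+\lambda'$. A suitable choice of $\lambda$ and $\lambda'$ gives any two prescribed values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
We treat the three statements in turn.

\subsection*{Part 1: Unknown causal order.}
By Theorem~\ref{thm:formula}, $2^p$ environments suffice. Let $|\W|<2^p$. The multilinear polynomials in $w_1,\dots,w_p$ form a space of dimension $2^p$, so a non-zero one, $q$, vanishes on $\W$. It is not constant, as $\W\ne\emptyset$. Let $S$ be a set of largest size $r$ with $q_S\ne0$, and relabel the covariates so that $S=\{p-r+1,\dots,p\}$. Every $T$ with $|T|\le r$ satisfies $t_k\le p-r+k=s_k<s_{k+1}$, and so fits $S$. Lemma~\ref{lem:fit} applies.

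\subsection*{Part 2: Known causal order.}
Let $r=\lfloor p/3\rfloor$ and $1\le|\W|<3^r$. There are $3^r$ sets $T$ that consist of one element from each of the blocks $\{3k-2,3k-1,3k\}$, $k=1,\dots,r$. Hence a non-zero linear combination $q$ of the corresponding monomials vanishes on $\W$. Choose any $S$ with $q_S\ne0$. Each of these sets $T$ satisfies $t_k\le3k<s_{k+1}$, so Lemma~\ref{lem:fit} applies without relabelling.

\subsection*{Part 3: Cyclic edges.}
Let $e=(j\to i)$ be cyclic and let $\W$ be finite. Choose $b\in\R^G$ with positive entries and spectral radius below one, and let $N=(I-b)^{-1}=\sum_{k\ge0}b^k$. There is a directed path from $i$ to $j$, so $\tau=N_{ji}>0$. For $(s,u)$ in a small neighbourhood $O$ of the origin in $\R^2$, put
$$B=b+\frac{s}{1+\tau s}\,\uv_i\uv_j^\top,\qquad\epsilon=u\,(I-B)N\uv_i .$$
Every law of $(s,u)$ with compact support in $O$ defines a model with graph $G$. The Sherman--Morrison formula gives $M=N+sN\uv_i\uv_j^\top N$, and hence
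$$Z^w=Nw+\big(u+s\,(Nw)_j\big)N\uv_i .$$
The operator $\D=\prod_{w\in\W}\big(\partial_s-(Nw)_j\,\partial_u\big)$ therefore annihilates $\phi(Z^w)$ for every smooth $\phi$ and every $w\in\W$. However,
$$\D B_{ij}=\partial_s^{|\W|}\,\frac{s}{1+\tau s}\ne0,$$
because $\tau\neq0$. By Lemma~\ref{lem:ghost}, $\E[B_e]$ is not identified.

Conversely, if $G$ is acyclic, apply Theorem~\ref{thm:formula} with each variable in turn as the target. This shows that the finite design $\{0,1\}^d$ identifies $\E[B]$.
\end{proof}

\end{document}
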